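# Censored Perturbations Cost the Online Lasso a Factor Exponential in the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online Lasso under the censored perturbed adversary of Liu et al. (2020), where each context receives Gaussian noise of variance $\sigma_1^2$ and is then clipped to a box. Their regret bound does not depend on the number of arms $m$. We show that the correct dependence is exponential, and we determine it. Over boxes with half-widths at least $q$ and radius at most $R$, the worst-case minimum eigenvalue of the second moment of the greedily chosen context is, up to absolute constants,
$$\frac{\sigma_1^2}{m^2}\left(2^{-m}+\frac{q^2}{R^2}\Big(\frac34\Big)^{m}\right).$$
The loss appears in the regret. With i.i.d. contexts and a 2-sparse parameter, their algorithm has linear regret for $(16/9)^m$ rounds, and on a planar box we find its worst-case regret up to a constant factor. Retuning cannot remove the loss: the best regularization, even if it knows the true parameter, has regret $\min\{T^{2/3},\,m(4/3)^{m/2}\sqrt T\}$ up to logarithmic factors. A margin of $\sigma_1\sqrt{\log m}$ from the boundary restores polynomial dependence, and the leading constant of this margin is optimal.

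## 1 Introduction

In applications of contextual bandits such as recommendation (Li et al., 2010), the learner chooses among many items and deliberate exploration is costly. Smoothed analysis explains when it can be dropped. If adversarial contexts receive small Gaussian perturbations, the greedy algorithm collects informative data by itself (Kannan et al., 2018; Raghavan et al., 2020). The number of arms $m$ then matters little, since selecting the best of $m$ arms reduces the variance by only a factor $\mathcal O(\log m)$ (Sivakumar et al., 2020).

Features usually have a fixed range, which Gaussian perturbations do not respect. For the sparse problem, Liu et al. (2020) therefore *censor* each perturbed coordinate to an interval. They show that one censored context keeps variance of order $\sigma_1^2$ in every direction. For their low dimensional case they deduce an exploration length of order $R^2\sigma_1^{-2}\log(dT)$ and regret $\mathcal O(\sqrt{kT\log d})$, both free of $m$. The deduction applies the bound for a fixed arm to the arm that the learner selects.

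This paper shows that this step loses an exponential factor. Censoring places an atom at the corner of the box, and a greedy learner whose estimate points at that corner takes it whenever it is offered. In the plane, the learner sees another context with probability only $(3/4)^m$. Our results are as follows.

- Theorem 1 determines the worst-case diversity $\Lambda$ of the selected context up to absolute constants. No dimension and no placement of the arms is worse than a planar corner.
- Theorem 2 gives the regret bound with $\Lambda$ in place of $\sigma_1^2$. Theorem 3 shows that the factor $1/\Lambda$ is necessary, even for i.i.d. contexts. Hence the eigenvalue and regret bounds that Liu et al. state for censored contexts fail when $m$ is large.
- Theorem 4 finds the best regret attainable by any choice of the regularization parameters, up to logarithmic factors.

Three lines of earlier work are close. (1) Guarantees for greedy algorithms with non-Gaussian stochastic contexts rely on symmetry, on regularity of a density, or on special distribution classes (Bastani et al., 2021; Oh et al., 2021; Ichikawa et al., 2023; Kim and Oh, 2024). The upper bound of Oh et al. for general i.i.d. arms already contains a constant exponential in $m$. We allow adversarial means, prove that an exponential factor is necessary under censoring, and find its base. (2) It is classical that unlucky rewards can trap a greedy learner at an uninformative action (Lai and Robbins, 1982; Banihashem et al., 2023; Slivkins et al., 2025). Theorem 4 uses that idea, together with the cost of information that produces the $T^{2/3}$ rate in Hao et al. (2020). Here the trap survives fresh perturbation of every arm. (3) In Theorem 3 the trap closes with high probability, because of the Lasso bias under a violated irrepresentable condition (Zhao and Yu, 2006). We know of no earlier regret lower bound exponential in $m$ for a perturbed adversary.

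## 2 Model and Methodology

At round $t$ the learner sees contexts $x_1^t,\dots,x_m^t\in\mathbb R^d$ and pulls an arm $a_t$. Write $x^t=x^t_{a_t}$. The reward is $\langle x^t,\theta^*\rangle+\eta^t$, where $\theta^*$ is $k$-sparse and $\eta^t\sim\mathcal N(0,\sigma^2)$ is fresh noise. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_i\langle x_i^t,\theta^*\rangle-\langle x^t,\theta^*\rangle\Big).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Inequalities between vectors are coordinatewise.

**Definition 1 (Censored Perturbed Adversary; Liu et al., 2020).** Let $\mathcal B=\prod_{j\le d}[-q_j,q_j]$, where $d\ge2$, $q_j\ge q\ge\sigma_1$ and $\sum_jq_j^2\le R^2$. At round $t$:

- The adversary picks means $\mu_1^t,\dots,\mu_m^t\in\mathcal B$. It may use the history, which includes the learner's current estimate.
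- The context $x_i^t$ is the coordinatewise projection of $\mu_i^t+e_i^t$ onto $\mathcal B$, where the $e_i^t\sim\mathcal N(0,\sigma_1^2I)$ are fresh and independent.

After round $t$, let $X\in\mathbb R^{d\times t}$ have columns $x^1,\dots,x^t$, and let $Y$ hold the rewards.

> **Algorithm 1 (Online Lasso).** Set $\theta^1=0$. For $t=1,\dots,T$:
> 1. Pull $a_t\in\arg\max_i\langle x_i^t,\theta^t\rangle$ and update $(X,Y)$.
> 2. Choose $\theta^{t+1}\in\arg\min_\theta\|Y-X^\top\theta\|_2^2+\lambda^t\|\theta\|_1$.

Ties go to the arm with the largest priority $U_i$. The priorities are independent, atomless, and independent of the perturbations. This covers both a fixed order and uniformly random tie-breaking.

The growth of $\lambda_{\min}(XX^\top)$ is governed by the following quantity.

**Definition 2 (Greedy Diversity).** In a single round, let $a$ be the arm that is greedy for a vector $\theta$. Given $m,\sigma_1,q,R$, define
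$$\Lambda=\inf\lambda_{\min}\big(\mathbb E[x_ax_a^\top]\big).$$
The infimum is over all dimensions, boxes and means in Definition 1, all $\theta$, and all laws of the priorities.

We bound $\Lambda$ from above by a planar example and from below in every dimension. All proofs are in the appendix.

### 2.1 Two Dimensional Case

**Lemma 1.** Let $d=2$, let every mean be the corner $v=(q_1,q_2)$, and let $\theta>0$. Then
$$\mathbb E\|v-x_a\|_2^2\le C\,\frac{\sigma_1^2}{m^2}\Big(\frac34\Big)^m.$$

Each arm lands exactly on $v$ with probability $1/4$. When none does, the winner is typically within about $\sigma_1/m$ of $v$. The direction orthogonal to $v$ is therefore almost unobserved. The bound is uniform over the open quadrant, so it continues to hold while the estimate moves.

### 2.2 General Dimensional Case

To recover the base $3/4$, we need an anti-concentration bound that loses nothing in the mass of the corner, since any constant loss there would be raised to the power $m$. We use the fact that having a high score is a monotone event.

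In the next two lemmas $\sigma_1=1$. The number $p\in(0,\frac12]$ bounds the probability that any given coordinate of any arm equals any given endpoint; $p=\frac12$ is always valid. Order the coordinates of $u\in\mathbb R^d$ so that $|u_1|\ge|u_2|\ge\cdots$, and put $N_s^2=\sum_{j\ge s}u_j^2$ for $s\in\{1,2\}$.

**Lemma 2.** Let $x$ be one censored context. Let $F:\mathcal B\to[0,1]$ be nondecreasing in each coordinate, with $\mathbb EF(x)\ge p^s+\nu$ for some $\nu>0$. Then
$$\mathbb E\big[F(x)\langle u,x\rangle^2\big]\ge c\,p^{2s}\nu^3N_s^2.$$

**Lemma 3.** For all means and all $\theta$, the greedy arm satisfies
$$\mathbb E\langle u,x_a\rangle^2\ge c\,p^{2s}\,\frac{(1-p^s)^m}{m^2}\,N_s^2.$$

**Theorem 1.** For all $m\ge1$, $q\ge\sigma_1$ and $R^2\ge2q^2$,
$$c\,\frac{\sigma_1^2}{m^2}\left(2^{-m}+\frac{q^2}{R^2}\Big(\frac34\Big)^m\right)\le\Lambda\le C\,\frac{\sigma_1^2}{m^2}\left(2^{-m}+\frac{q^2}{R^2}\Big(\frac34\Big)^m\right).$$

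The case $m=1$ recovers the single-arm bound of Liu et al. (2020) up to a constant. The same argument also shows how to repair the perturbation.

**Corollary 1.**

(i) Restrict the means to $|\mu_i(j)|\le q_j-b\sigma_1$, where $0\le b\le q/\sigma_1$, and let $p=\bar\Phi(b)$. The resulting greedy diversity $\Lambda(b)$ satisfies
$$c\,\frac{\sigma_1^2q^2}{m^4R^2}(1-p^2)^m\le\Lambda(b)\le R^2(1-p^2)^m.$$

(ii) If each coordinate is redrawn until it falls in its interval, instead of being censored, the greedy diversity is at least $\sigma_1^2/(72m^2)$.

This has three consequences for perturbation design. First, *changing the variance does not change the exponential rate*: the bases in Theorem 1 are the same for every $\sigma_1\le q$. Second, *the critical margin is $\sigma_1\sqrt{\log m}$*. At $b=\sqrt{\log m}$ the factor $(1-p^2)^m$ is bounded below by a constant. At $b=\beta\sqrt{\log m}$ with fixed $\beta<1$, it is $\exp(-m^{1-\beta^2+o(1)})$. Third, *the loss comes from the atoms*, since the contexts in (ii) lie in the same box.

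## 3 Regret Analysis

With $\Lambda$ as the diversity constant, the standard Lasso argument used by Liu et al. (2020) applies.

**Theorem 2.** Let $\iota=\log(4dT/\delta)$ and $T_e=8R^2\iota/\Lambda$. Let $\lambda^t=L\sqrt t$ with $L\ge4\sigma R\sqrt{2\iota}$. Against every censored perturbed adversary, with probability at least $1-\delta$,
$$\mathcal R(T)\le2R\|\theta^*\|_2(T_e+1)+\frac{12RL\sqrt{kT}}{\Lambda}.$$

A small $\Lambda$ does not by itself imply large regret, because the estimate might leave the quadrant where Lemma 1 applies. We show that it stays there. For the rest of this section, fix
$$\mathcal B=[-2,2]\times[-1,1]^{d-1},\qquad\sigma=1,\qquad\sigma_1=\frac{c_0}{\sqrt{\log(2m)}},\qquad\Lambda_m=\frac{\sigma_1^2}{m^2}\Big(\frac34\Big)^m,\tag{1}$$
where $m\ge2$ and $c_0$ is a sufficiently small absolute constant. Assume $T\ge T_0$, another absolute constant. For $d=2$ we have $q=1$ and $R=\sqrt5$, so $c\Lambda_m\le\Lambda\le C\Lambda_m$.

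**Theorem 3.** In setting (1), let $\lambda^t=L\sqrt t$ with $L\ge2\sqrt{10\log(200dT)}$.

(i) Let $d\ge2$, and let every mean in every round be $(2,1,0,\dots,0)$. There is $\theta^*=(-\epsilon,1,0,\dots,0)$ with $0<\epsilon\le\frac14$ such that, with probability at least $0.9$,
$$\mathcal R(T)\ge c\min\left\{T,\ \frac{L\sqrt T}{\Lambda_m}\right\}\qquad\text{and}\qquad\lambda_{\min}(XX^\top)\le C\big(L\sqrt t+\Lambda_mt\big)\ \text{ for all }t\le T.$$

(ii) Let $d=2$. For every adversary and every $\|\theta^*\|_2\le2$, we have $\mathbb E\mathcal R(T)\le C\min\{T,\ L\sqrt T/\Lambda_m\}$.

The rule of Liu et al. is $\lambda^t=2\sigma R\sqrt{2t\log(2d/\delta)}$. It satisfies the hypothesis when $\delta\le1/(100T)$, the level used for a union bound over rounds. For $d=2$, their analysis asserts that $\lambda_{\min}(XX^\top)$ grows like $t/\log m$ and that the regret is $\sqrt T$ times logarithms of $m$ and $T$. Part (i) shows that the regret is linear at every horizon from $T_0$ to $(16/9)^m$.

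The reason is that the wide first coordinate explains the reward at the corner at half the $\ell_1$ cost of the second. The Lasso therefore gives it a positive weight, although its true weight is negative. Whenever enough data arrive to make the second weight positive as well, the learner is pinned to the corner and information almost stops arriving.

One might hope to avoid this bias by choosing $\lambda^t$ differently. A *tuning rule* chooses $\lambda^t\ge0$ and a minimizer after round $t$. It may use the whole history, $T$, random bits, and $\theta^*$ itself. This includes least squares, cross-validation, and forced exploration through a very large penalty.

**Theorem 4.** In setting (1) with $d=2$, there are a parameter with $\|\theta^*\|_2\le2$ and an adversary such that every tuning rule has
$$\mathbb E\mathcal R(T)\ge c\min\left\{T^{2/3},\ \sqrt{T/\Lambda_m}\right\}.$$
Conversely, a tuning rule that does not know $\theta^*$ achieves, for every adversary and every $\|\theta^*\|_2\le2$,
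$$\mathbb E\mathcal R(T)\le C\min\left\{T^{2/3}\big(\log T\,\log(2m)\big)^{1/3},\ \sqrt{T\log T/\Lambda_m}\right\}.$$

Thus no tuning of Algorithm 1 has regret $\mathrm{poly}(m,\log T)\sqrt T$. The loss belongs to the algorithm: for $d=2$, the optimistic method of Abbasi-Yadkori et al. (2011) has regret $\mathcal O(\sqrt T\log T)$ for every $m$.

## 4 Conclusion

Censoring preserves the diversity of each arm, but it can reduce the diversity of the selected arm exponentially. We determined this loss up to absolute constants and showed that it enters the regret of the online Lasso under every tuning. A boundary margin or resampling reduces it to a polynomial. Our regret bounds match in $m$ and $T$ on a fixed planar box, up to a constant in Theorem 3 and up to logarithms in Theorem 4. The exact joint dependence of the regret on $m$, $k$ and $R/q$ remains open. Our examples do not concern the uncensored Gaussian model of the high dimensional section of Liu et al. (2020).

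## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins. Bandit social learning under myopic behavior. NeurIPS, 2023.
- H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. arXiv:2011.04020, 2020.
- K. Ichikawa, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, K. Kawarabayashi. New classes of the greedy-applicable arm feature distributions in the sparse linear bandit problem. arXiv:2312.12400, 2023.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423, 2018.
- S.-J. Kim, M. Oh. Local anti-concentration class: logarithmic regret for greedy linear contextual bandit. NeurIPS, 2024.
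- T. L. Lai, H. Robbins. Iterated least squares in multiperiod control. Advances in Applied Mathematics, 1982.
- L. Li, W. Chu, J. Langford, R. Schapire. A contextual-bandit approach to personalized news article recommendation. WWW, 2010.
- A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. Advances in Mathematics, 2005.
- Z. Liu, H. Wang, B. Waggoner, Y. Liu, L. Chen. A smoothed analysis of online Lasso for the sparse linear contextual bandit problem. arXiv:2007.08561, 2020.
- M. Oh, G. Iyengar, A. Zeevi. Sparsity-agnostic Lasso bandit. ICML, 2021.
- M. Raghavan, A. Slivkins, J. W. Vaughan, Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. arXiv:2005.10624, 2020.
- M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. IMRN, 2015.
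- V. Sivakumar, Z. S. Wu, A. Banerjee. Structured linear contextual bandits: a sharp and geometric smoothed analysis. arXiv:2002.11332, 2020.
- A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.
- J. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01, 2011.
- P. Zhao, B. Yu. On model selection consistency of Lasso. JMLR, 2006.

## Appendix

After round $t$, write $H=XX^\top$, $\xi=\sum_{s\le t}\eta^sx^s$ and $\Delta=\theta^{t+1}-\theta^*$. We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

**Fact 1 (Berry–Esseen).** Let $Z_j$ be independent with total variance $v^2$. The distribution function of $\sum_jZ_j$ is uniformly within $v^{-3}\sum_j\mathbb E|Z_j-\mathbb EZ_j|^3$ of the normal one with the same mean and variance.

**Fact 2 (Tropp, 2011).** If $\|x^s\|_2\le R$ and $\mathbb E[x^s(x^s)^\top\mid\text{past}]\succeq\gamma I$ for all $s\le t$, then $\mathbb P(\lambda_{\min}(H)\le\gamma t/2)\le d\,e^{-\gamma t/(8R^2)}$.

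**Fact 3 (Martingale bounds).** If each scalar $w_s$ is determined before $\eta^s$ is drawn, then
$$\mathbb P\Big(\Big|\sum_{s\le t}w_s\eta^s\Big|\ge r,\ \sum_{s\le t}w_s^2\le v\Big)\le2e^{-r^2/(2\sigma^2v)}.$$
Also, with probability at least $1-\delta$, $\xi^\top(I+H)^{-1}\xi\le\sigma^2\log(\det(I+H)/\delta^2)$ for all $t$ (Abbasi-Yadkori et al., 2011, Theorem 1).

**Fact 4 (Maximal inequality for averages).** For i.i.d. $Z_s\ge0$, we have $\mathbb P(\sup_tt^{-1}\sum_{s\le t}Z_s>r)\le\mathbb EZ_1/r$.

**Fact 5 (Rudelson and Vershynin, 2015).** If $x$ has independent coordinates with densities at most $K$, and $\|u\|_2=1$, then $\langle u,x\rangle$ has density at most $\sqrt2K$.

### Proof of Lemma 1

Let $D_i=v-x_i\ge0$ and fix $r\ge0$. Consider the event $A_i=\{D_i(1)\le\sigma_1r,\ D_i(2)=0\}$, which has probability at least $\Phi(r)/2$. Since $\theta>0$, an arm satisfying $A_i$ strictly beats every arm $l$ with $D_l(1)>\sigma_1r$. Hence $D_a(1)>\sigma_1r$ implies that no $A_i$ occurs. Using this directly, and also after a union bound over the winner, gives
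$$\mathbb P(D_a(1)>\sigma_1r)\le\min\Big\{\big(1-\tfrac12\Phi(r)\big)^m,\ \ m\bar\Phi(r)\big(1-\tfrac12\Phi(r)\big)^{m-1}\Big\}.$$
For $r\le1$ we have $\Phi(r)\ge\frac12+\frac r3$, so the first bound is at most $(3/4)^me^{-2mr/9}$. For $r\ge1$ the second is at most $m(0.6)^{m-1}\bar\Phi(r)$. Integrating against $2r\,dr$,
$$\mathbb ED_a(1)^2\le C\sigma_1^2\big((3/4)^mm^{-2}+m(0.6)^m\big)\le C\sigma_1^2(3/4)^mm^{-2}.$$
The same argument applies to the second coordinate. ∎

### Proof of Lemma 2

Assume $N_s>0$ and write $\ell=\langle u,x\rangle$. Since $q_j\ge1$, the coordinate $x(j)$ has density at least $c$ on a unit interval adjacent to $\mu(j)$. Its variance is therefore at least $c$. Its third absolute central moment is at most $C$, because $|x(j)-\mu(j)|\le|e(j)|$. We separate spread and peaked vectors, as is usual in small-ball estimates (e.g., Litvak et al., 2005).

*Spread case.* Suppose $|u_s|\le\kappa N_s$. Then $\sum_{j\ge s}|u_j|^3\le\kappa N_s^3$. Conditioning on the coordinates before $s$ and applying Fact 1 gives $\mathbb P(|\ell|\le\kappa N_s)\le C_1\kappa$, with $C_1$ absolute. Fix $\kappa=p^s/C_1$. Then $\mathbb E[F;|\ell|>\kappa N_s]\ge\nu$, so $\mathbb E[F\ell^2]\ge\kappa^2\nu N_s^2$. This suffices because $\nu\le1$.

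*Peaked case.* Now $|u_j|>\kappa N_s$ for every $j\le s$. Put $r=\nu\kappa N_s/4$ and $J=\mathbb E[F;|\ell|>r]$. Fix $j\le s$ and condition on all other coordinates. The values of $x(j)$ for which $|\ell|\le r$ form an interval $I$ of length at most $\nu/2\le1/2$. Between its endpoints, $x(j)$ has density at most $0.4$. Thus
$$\mathbb P\big(|\ell|\le r,\ |x(j)|<q_j\big)\le\nu/4.$$
If $-q_j\in I$, then $|\ell|>r$ whenever $x(j)>-q_j+\frac12$. This has probability at least $\bar\Phi(\frac12)>\frac14$. The atom at $-q_j$ has probability at most $\frac12$, and $F$ is smallest there. Averaging over the other coordinates gives
$$\mathbb E\big[F;\ |\ell|\le r,\ x(j)=-q_j\big]\le2J.$$
Finally, the event that $x(j)=q_j$ for all $j\le s$ has probability at most $p^s$. Therefore
$$p^s+\nu\le\mathbb EF\le p^s+J+s(\nu/4+2J)\le p^s+\nu/2+5J.$$
So $J\ge\nu/10$, and $\mathbb E[F\ell^2]\ge r^2J\ge\kappa^2\nu^3N_s^2/160$. ∎

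### Proof of Lemma 3

Reflect coordinates so that $\theta\ge0$. The learner selects the largest key $K_i=(\langle\theta,x_i\rangle,U_i)$ in lexicographic order. The keys are independent, and there is a threshold $\tau=(\tau_0,\tau_1)$ with
$$\prod_i\mathbb P(K_i\le\tau)=\tfrac12(1-p^s)^m.$$
Indeed, take $\tau_0$ to be the corresponding quantile of the largest score, and then choose $\tau_1\in[-\infty,\infty]$ by continuity.

The function $F_i(x)=\mathbb P(K_i>\tau\mid x_i=x)$ is nondecreasing. Put $\nu_i=(\mathbb EF_i-p^s)_+$. Then
$$\frac12=\prod_i\frac{1-\mathbb EF_i}{1-p^s}\ge\prod_i\Big(1-\frac{\nu_i}{1-p^s}\Big)\ge1-2\sum_i\nu_i.$$
Hence $\sum_i\nu_i\ge\frac14$, and convexity gives $\sum_i\nu_i^3\ge1/(64m^2)$.

Arm $i$ wins if its key is the only one above $\tau$, and these events are disjoint. By independence and Lemma 2,
$$\mathbb E\langle u,x_a\rangle^2\ge\sum_i\mathbb E\big[F_i(x_i)\langle u,x_i\rangle^2\big]\prod_{l\ne i}\mathbb P(K_l\le\tau)\ge c\,p^{2s}(1-p^s)^mN_s^2\sum_i\nu_i^3.\qquad∎$$

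### Proof of Theorem 1

*Lower bound.* Rescale so that $\sigma_1=1$. Take $p=\frac12$ and $\|u\|_2=1$. Lemma 3 with $s=1$ gives $\mathbb E\langle u,x_a\rangle^2\ge c2^{-m}/m^2$. If $N_2\ge q/(4R)$, then Lemma 3 with $s=2$ gives the other term.

If $N_2<q/(4R)$, then $|u_1|\ge\frac34$ and $|\sum_{j\ge2}u_jx(j)|\le q/4$ on $\mathcal B$. So $|\langle u,x\rangle|\ge q/2\ge\frac12$ whenever $|x(1)|=q_1$. The density bound for $x_i(1)$ between its endpoints then gives
$$\mathbb P\big(|\langle u,x_i\rangle|\le\tfrac1{4m}\big)\le0.4\cdot\tfrac1{2m}\cdot\tfrac43\le\tfrac1{2m}.$$
With probability at least $\frac12$, no arm lies in this slab. Hence $\mathbb E\langle u,x_a\rangle^2\ge1/(32m^2)$, which again gives the other term.

*Upper bound.* Take $d=2$, $q_1=q$ and $q_2=\sqrt{R^2-q^2}$. Put all means at $v=(q_1,q_2)$, and let $\theta=(1,\varepsilon)$ with $\varepsilon>0$. The unit vector $u=(q_2,-q_1)/R$ is orthogonal to $v$. With $D_i=v-x_i$,
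$$\langle u,x_a\rangle^2\le2D_a(1)^2+2(q/R)^2D_a(2)^2.$$
Lemma 1 bounds the expectation of the second term. For the first, the greedy choice gives $D_a(1)\le\min_iD_i(1)+2\varepsilon q_2$. Moreover,
$$\mathbb P\big(\min_iD_i(1)>\sigma_1r\big)\le\bar\Phi(r)^m\le2^{-m}e^{-mr\sqrt{2/\pi}},$$
so $\mathbb E\min_iD_i(1)^2\le\pi\sigma_1^22^{-m}/m^2$. Let $\varepsilon\to0$. ∎

### Proof of Corollary 1

(i) Every endpoint atom has mass at most $p$. Repeat the lower bound above, using Lemma 3 with $s=2$ and with $p'=\max\{p,1/(2\sqrt m)\}$ in place of $p$. The claim follows from $p'^4\ge1/(16m^2)$ and $(1-p'^2)^m\ge\frac34(1-p^2)^m$.

For the upper bound, take $d=2$, $\theta=(1,1)$, and all means equal to $(q_1-b\sigma_1,q_2-b\sigma_1)$. The chosen context is the corner except with probability $(1-p^2)^m$. Test the unit vector orthogonal to the corner.

(ii) Each coordinate has density at most $0.4/(\sigma_1(\Phi(2)-\frac12))\le1/\sigma_1$. By Fact 5, $\mathbb P(|\langle u,x_i\rangle|\le\sigma_1/(6m))\le1/(2m)$ for every unit vector $u$. With probability at least $\frac12$, no arm lies in this slab. ∎

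### Proof of Theorem 2

Given the past, $\theta^t$ and the means are fixed, so Fact 2 applies with $\gamma=\Lambda$. By Facts 2 and 3, with probability at least $1-\delta$,
$$\lambda_{\min}(H)\ge\Lambda t/2\quad\text{and}\quad\|\xi\|_\infty\le\sigma R\sqrt{2t\iota}\qquad\text{for all }T_e\le t\le T.\tag{2}$$
Let $S$ be the support of $\theta^*$. Compare the objective at $\theta^{t+1}$ and at $\theta^*$, and use $\|\xi\|_\infty\le\lambda^t/4$. This gives
$$\Delta^\top H\Delta\le2\langle\xi,\Delta\rangle+\lambda^t(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)\le\tfrac32\lambda^t\sqrt k\,\|\Delta\|_2.$$
Thus $\|\Delta\|_2\le3L\sqrt{k/t}/\Lambda$. The greedy choice in round $t+1$ has regret at most $2R\|\Delta\|_2$. Each of the at most $T_e+1$ earlier rounds costs at most $2R\|\theta^*\|_2$. Summing proves the theorem. ∎

### Preliminaries for Theorems 3 and 4

Work in setting (1) with $d=2$ and $\theta^*=(-\epsilon,1)$. Put $y_s=x^s(2)$ and $z_s=x^s(1)-2x^s(2)$. Then $|y_s|\le1$ and $|z_s|\le4$, and $z_s=0$ at the corner $(2,1)$. Define
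$$V_t=\sum_{s\le t}z_s^2,\qquad M_t=\sum_{s\le t}z_s\eta^s,\qquad\rho=\frac{H_{12}}{H_{22}}=2+\frac{\sum_{s\le t}z_sy_s}{H_{22}},$$
$$W=H_{11}-\rho H_{12},\qquad\zeta=\xi_1-\rho\xi_2=M_t-(\rho-2)\xi_2.$$

**Lemma 4.** Suppose $H_{22}>0$. For every $\lambda^t\ge0$ and every minimizer $\theta^{t+1}$, there is $g\in\partial\|\theta^{t+1}\|_1$ with
$$H\Delta=\xi-\tfrac12\lambda^tg,\tag{3}$$
$$W\Delta_1=\zeta+\tfrac12\lambda^t(\rho g_2-g_1).\tag{4}$$
If $N$ of the first $t$ chosen contexts equal the corner, then $V_tN/t\le W\le V_t$.

*Proof.* Equation (3) is the optimality condition. Multiplying it by $(1,-\rho)$ gives (4). Next, $W=V_t-(\sum z_sy_s)^2/H_{22}$. Cauchy–Schwarz over the rounds away from the corner gives $(\sum z_sy_s)^2\le V_t(H_{22}-N)$. Finally, $H_{22}\le t$. ∎

*Pinned rounds.* Call round $t$ **pinned** if $\theta^t>0$. Both adversaries below put every mean at the corner in such rounds. Lemma 1 then gives
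$$\mathbb E[z_t^2\mid\text{past}]\le C_2\Lambda_m,\tag{5}$$
where $C_2$ does not depend on $c_0$. Let $V_t^P$ be the part of $V_t$ contributed by pinned rounds.

*Geometry of the data.* Let $\alpha=1/600$. Let $p_0>0$ be the probability that a standard Brownian motion is at least $3$ throughout $[1,2]$. Put $\omega_s=\max_i\|e_i^s\|_2$. Then $\mathbb E\omega_s^2\le2\sigma_1^2(1+\log m)\le3c_0^2$. We require $3c_0^2\le p_0\alpha^2/100$. By Fact 4, the event
$$\mathcal G=\Big\{\sum_{s\le t}\omega_s^2\le\alpha^2t\ \text{ for all }t\Big\}$$
has probability at least $1-p_0/100$. All means used below are within $5\alpha$ of the corner. On $\mathcal G$ we therefore have $\sum_{s\le t}\|x^s-(2,1)\|_2^2\le10^{-4}t$, and so
$$0.98t\le H_{22}\le t,\qquad V_t\le5\cdot10^{-4}t,\qquad|\rho-2|\le\sqrt{V_t/H_{22}}\le0.03.\tag{6}$$

*Regret at the corner.* Let $h=\sigma_1\bar\Phi^{-1}(1/(2m))$. Gaussian tail bounds give $c\,c_0\le h\le\sqrt2c_0\le\alpha$. When all means are at the corner, let $A_t$ be the event that

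- the arm of highest priority lands on the corner, and
- another arm has $x(2)=1$ and $x(1)\le2-h$.

Given the past, $A_t$ has probability $\frac14\big(1-(1-\frac1{4m})^{m-1}\big)\ge\frac1{36}$. If $\theta^t\ge0$ and $A_t$ occurs, the learner takes the corner and has regret at least $\epsilon h$.

### Proof of Theorem 3

**Part (i) for $d=2$.** Let $\epsilon=c_1\min\{1,\ L/(\Lambda_m\sqrt T)\}$, with $c_1\le\frac14$ chosen below. Put $\beta_t=\sqrt{2t\log(400T)}$, so that $\beta_t\le0.224\lambda^t$. With probability at least $0.95$, the event $\mathcal G$ and the following four events all hold.

1. For all $t\le T$, $|\xi_2|\le\beta_t$ and $|M_t|\le0.03\beta_t$. By Fact 3 and (6), the probability that $\mathcal G$ holds and this fails is at most $0.01$.
2. For all $t\ge t_0$, the arm of highest priority lands on the corner in at least $t/8$ of the first $t$ rounds. By Hoeffding's inequality, this fails with probability at most $0.01$ for an absolute $t_0$.
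3. For all $t$, $V_t^P\le2C_2\Lambda_mt+16\log100$. By (5) and $e^r\le1+2r$ on $[0,1]$, the process $\exp((V_t^P-2C_2\Lambda_mt)/16)$ is a supermartingale. Ville's inequality bounds the failure probability by $0.01$.
4. At least $T/72$ of the events $A_t$ occur. For $T\ge T_0$ this fails with probability at most $0.01$.

Work on this intersection. Since $\xi_1=M_t+2\xi_2$, event 1 and (6) give
$$\|\xi\|_\infty<\lambda^t/2,\qquad|\zeta|\le\lambda^t/8.$$
We prove by induction that every estimate has sign pattern $(0,0)$, $(+,0)$ or $(+,+)$. This holds for $\theta^1$. Suppose it holds for $\theta^1,\dots,\theta^t$.

*Step 1: little information has been collected.* Let $r+1\le t$ be the last round up to $t$ that is not pinned. Then $\theta_2^{r+1}=0$. We claim that $V_r\le80\lambda^t+t_0$.

If $r<t_0$, this follows from (6). Otherwise use the data after round $r$, for which $\Delta_2=-1$. If $H_{22}\le2\lambda^r$, then (6) gives $V_r\le H_{22}\le2\lambda^r$. If $H_{22}>2\lambda^r$, the second row of (3) gives $H_{22}(\rho\Delta_1-1)\ge-\lambda^r$, so $\Delta_1\ge1/5$. By (4), $W\Delta_1\le2\lambda^r$, so $W\le10\lambda^r$. All estimates so far are nonnegative, so event 2 implies that the corner was chosen at least $r/8$ times. Lemma 4 then gives $V_r\le8W\le80\lambda^r$. This proves the claim.

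By event 3, there is an absolute constant $C_3$ such that
$$V_t\le V_r+16+V_t^P\le C_3(\lambda^t+\Lambda_mt).\tag{7}$$
Choose $c_1<1/(16C_3)$. For the data after round $t$, we then have
$$\epsilon W\le\epsilon V_t\le c_1C_3\big(\lambda^t+Lt/\sqrt T\big)<\lambda^t/8.$$

*Step 2: the signs persist.* Write $\hat\theta=\theta^{t+1}$ and $\lambda=\lambda^t$.

- Suppose $\hat\theta_2>0$. Then $g_2=1$, and (4) gives $W\hat\theta_1\ge-\epsilon W+\zeta+\lambda/4>0$. Hence $\hat\theta_1>0$.
- Suppose $\hat\theta_2<0$. Then (4) gives $W\Delta_1\le\zeta-\lambda/4<0$, so $\Delta_1$ and $\Delta_2$ are both negative. The second row of (3) has a negative left side and right side $\xi_2+\lambda/2>0$. This is impossible.
- Suppose $\hat\theta_2=0$ and $\hat\theta_1<0$. The first row of (3) has right side $\xi_1+\lambda/2>0$. Its left side is at most $\epsilon H_{11}-H_{12}\le4\epsilon t-t\le0$. This is also impossible.

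The induction is complete. Event 4 now gives $\mathcal R(T)\ge\epsilon hT/72$, which is the regret bound. Testing $H$ on $(1,-2)/\sqrt5$ and using (7) gives the eigenvalue bound.

**Part (i) for $d>2$.** Run the planar algorithm on the first two coordinates, with the same priorities, noise and $\lambda^t$. On $\mathcal G$ its minimizers are unique. Indeed, either $H$ is invertible, or the first row of $X$ is $\rho>1$ times the second and all weight goes to the first coordinate.

The remaining coordinates of the arms it selects are independent of this run. They are also mutually independent, symmetric and $\sigma_1$-sub-Gaussian. Comparing with $\theta=0$, the planar residual has norm at most $\|Y\|_2$. By Fact 4, $\|Y\|_2\le12\sqrt t$ for all $t$ with probability at least $0.99$. A union bound then shows that, outside a further event of probability $0.01$, the inner product of the residual with row $j$ of $X$ has absolute value at most
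$$12\sigma_1\sqrt{2t\log(200dT)}<\lambda^t/2\qquad\text{for all }j\ge3,\ t\le T.$$
So the planar solution, padded with zeros, satisfies the full optimality conditions, strictly for $j\ge3$. All Lasso minimizers have the same residual, so they all vanish on these coordinates. By induction the two runs coincide. The conclusions hold with probability at least $0.93$.

**Part (ii).** Use (2) with $\delta=1/T$. For $t\ge T_e$, the optimality condition (3) gives
$$\|\Delta\|_2\le\frac{\|\xi\|_2+\lambda^t}{\Lambda t/2}\le\frac{CL}{\Lambda_m\sqrt t}.$$
These rounds cost at most $CL\sqrt T/\Lambda_m$ in total. The earlier rounds cost at most $C\min\{T,T_e+1\}\le C\sqrt{T\log T/\Lambda_m}$, which is no larger in order. The failure event contributes $\mathcal O(1)$, and the regret is always at most $CT$. ∎

### Proof of Theorem 4

**Lower bound.** Set
$$n=K\max\{T^{2/3},\ \Lambda_mT\},\qquad\epsilon=n^{-1/2}.$$
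The constant $K\ge1$ is chosen below and depends only on $\alpha$, $p_0$ and $C_2$. Since $\Lambda_m\le c_0^2$, we can then take $c_0$ small and $T_0$ large so that
$$n/T\le p_0\alpha^2/100,\qquad n\ge64,\qquad\epsilon\le h/80.$$

*Step 1: the adversary.* In pinned rounds, all means are $(2,1)$. Call the other rounds **free**, and let $S_t$ be the sum of $z_sy_s$ over the free rounds $s\le t$. In a free round $t$, all means are
$$\mu^+=(2,\,1-\alpha)\ \text{ if }S_{t-1}\le0,\qquad\mu^-=(2-4\alpha,\,1-\alpha)\ \text{ otherwise}.$$
The function $zy$ is $7$-Lipschitz on $\mathcal B$ and equals $\pm2\alpha(1-\alpha)$ at $\mu^\pm$. Also $\mathbb E\omega_t\le\alpha/10$. Therefore $\pm\mathbb E[z_ty_t\mid\text{past}]\ge\alpha$. In every free round it follows that
$$\mathbb E[z_t^2\mid\text{past}]\ge\alpha^2,\qquad\mathbb E[S_t^2-S_{t-1}^2\mid\text{past}]\le16.\tag{8}$$

*Step 2: the cost of a round.* A pinned round has conditional expected regret at least $\epsilon h/36$, by the event $A_t$.

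Call a free round **costly** if $\theta_2^t\le0$. In such a round, $\mathbf 1\{a=i\}$ is nonincreasing in $x_i(2)$ when everything else is fixed. Hence $\mathbb E[x_i(2);a=i]\le\mathbb E[x_i(2)]\,\mathbb P(a=i)$. Summing over the identically distributed arms gives $\mathbb Ex_a(2)\le\mathbb Ex_1(2)$. With probability at least $\frac12\cdot\frac15$, arm 1 has $x(2)\le1-\alpha$ while another arm has $x(2)\ge1-\alpha+h$. So the conditional expected regret is at least
$$\mathbb E\big[\max_ix_i(2)-x_1(2)\big]-4\epsilon\ge h/10-4\epsilon\ge h/20.$$
Let $N_P$ and $N_C$ count the pinned and costly rounds. We have shown that
$$\mathbb E\mathcal R(T)\ge\frac h{36}\,\mathbb E[\epsilon N_P+N_C].\tag{9}$$

*Step 3: an event of constant probability.* Since $z_t$ is determined before $\eta^t$, we may realize $M_t=\mathsf B(V_t)$ for a standard Brownian motion $\mathsf B$. To do so, set $\eta^t=(\mathsf B(V_t)-\mathsf B(V_{t-1}))/z_t$ when $z_t\ne0$, and use a fresh Gaussian otherwise. By scaling, with probability $p_0$,
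$$\mathsf B(v)\ge3\sqrt n\qquad\text{for all }v\in[n,2n].\tag{10}$$

Let $\tau$ be the first $t\le T$ with $V_t>2n$, or $T$ if there is none. Let $N_F$ count the free rounds up to $\tau$. By (8), $\alpha^2\mathbb EN_F\le\mathbb EV_\tau\le3n$. By (5), $\mathbb EV_T^P\le C_2n/K$. For large $K$, Markov's inequality shows that
$$N_F\le T/2\qquad\text{and}\qquad V_T^P\le n/4\tag{11}$$
hold except with probability $p_0/5$.

We next control three processes.

- By (8) and optional stopping, $\mathbb P(\max_{t\le\tau}|S_t|\ge r)\le16\,\mathbb EN_F/r^2\le48n/(\alpha r)^2$.
- By (5), the sum of $z_sy_s$ over pinned rounds up to $t$ is a drift of size at most $t\sqrt{C_2\Lambda_m}$, plus a martingale with second moment at most $C_2\Lambda_mT\le C_2n$.
- The martingale $\xi_2$ has second moment at most $T$.

Apply Doob's inequality to the two martingales. There is then a constant $K_1$, depending only on $\alpha,p_0,C_2$, such that except with probability $p_0/10$,
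$$\Big|\sum_{s\le t}z_sy_s\Big|\le K_1\big(\sqrt n+t\sqrt{\Lambda_m}\big)\quad\text{and}\quad|\xi_2|\le K_1\sqrt T\qquad\text{for all }t\le\tau.\tag{12}$$
Thus $\mathcal G$, (10), (11) and (12) hold together with probability at least $p_0/2$. Work on this event.

*Step 4: no penalty gives the correct signs.* Let $t\le\tau$ satisfy $n\le V_t\le2n$. By (6), $t\ge n$. Using (12), $n^2\ge K^2T$ and $n\ge K\Lambda_mT$, we get
$$|(\rho-2)\xi_2|\le2K_1^2\big(\sqrt{T/n}+\sqrt{\Lambda_mT}\big)\le4K_1^2\sqrt{n/K}<\sqrt n,$$
provided $K>16K_1^4$. By (10) and $W\le V_t$,
$$\zeta-\epsilon W>3\sqrt n-\sqrt n-2\sqrt n=0.$$
If $\theta_2^{t+1}>0$, then (4) gives $W\theta_1^{t+1}\ge\zeta-\epsilon W>0$, whatever the value of $\lambda^t\ge0$. So round $t+1$ is pinned or costly.

*Step 5: counting.* If $V_T\le2n$, then $\tau=T$, and (11) gives $N_P\ge T/2$.

Otherwise $V_t$ crosses $[n,2n]$. The rounds that start with $V_t$ in this interval increase it by at least $n-16$ in total. By Step 4, each of them is pinned or costly. Pinned rounds contribute at most $n/4$, so costly rounds contribute at least $n/2$. Each contributes at most $16$. Hence $N_C\ge n/32\ge\epsilon T/32$, because $n^{3/2}\ge T$.

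In both cases $\epsilon N_P+N_C\ge\epsilon T/32$. By (9),
$$\mathbb E\mathcal R(T)\ge c\,\epsilon T=cK^{-1/2}\min\big\{T^{2/3},\ \sqrt{T/\Lambda_m}\big\}.$$

**Upper bound.** Suppose $\lambda^t=0$ and $\lambda_{\min}(H)\ge1$. Then $\Delta^\top H\Delta=\xi^\top H^{-1}\xi\le2\xi^\top(I+H)^{-1}\xi$. By Fact 3, with probability at least $1-1/T$, every such $t\le T$ satisfies
$$\|\Delta\|_2^2\le C\log T/\lambda_{\min}(H).\tag{13}$$

The first rule takes $\lambda^t=0$ throughout. By (2) with $\delta=1/T$ and (13), its expected regret is at most
$$C\min\{T,T_e+1\}+C\sqrt{T\log T/\Lambda_m}\le C\sqrt{T\log T/\Lambda_m}.$$

The second rule sets $n_0=\lceil CT^{2/3}(\log T/\sigma_1^2)^{1/3}\rceil$. If $n_0\ge T$, the trivial bound $CT$ suffices. Otherwise $n_0\ge C\log T/\sigma_1^2$. The rule takes $\lambda^t>2\|XY\|_\infty$ for $t<n_0$, which keeps the estimate at zero, and $\lambda^t=0$ afterwards. In the first $n_0$ rounds the selected arm is independent of the perturbations, so its conditional second moment is at least $c\sigma_1^2I$. By Fact 2, with probability at least $1-1/T$, we have $\lambda_{\min}(H)\ge c\sigma_1^2n_0\ge1$ from round $n_0$ on. By (13), the expected regret is at most
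$$Cn_0+CT\sqrt{\log T/(\sigma_1^2n_0)}\le CT^{2/3}\big(\log T\,\log(2m)\big)^{1/3}.$$
Use whichever rule has the smaller bound. ∎
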